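# Sharp Hölder thresholds for sufficiency of the Euler–Lagrange conditions for convex parabolic differential inclusions on a rectangle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the first mixed problem for a parabolic differential inclusion (DFI) $u_t-\Delta u\in F(u,x,y,t)$ on a rectangle, where $F$ has convex graph and the cost integrand is continuous and convex. In Mahmudov's sufficiency theorem, a classical solution of the Euler–Lagrange inclusion certifies optimality. We show that this is false if classical solutions are, as usual, only required to be continuous up to the boundary, and we find the Hölder classes in which it is true. Let $\mu,\nu\in(0,1]$ be the parabolic Hölder exponents of the state and of the adjoint function. Sufficiency holds for all mappings $F$ if and only if $\nu=1$. It holds for all autonomous mappings $F(u)$ if and only if $\mu+\nu\ge1$. No boundary regularity beyond continuity is asked of competing solutions. The autonomous counterexamples have two components and miss the critical line only by logarithms. For constant lateral data, no autonomous counterexample is scalar or polyhedral.

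## 1. INTRODUCTION

Optimality conditions in terms of locally adjoint mappings (LAMs) have been derived for many classes of partial DFIs; see the book [8]. The paper [11] treats discrete and differential inclusions of parabolic type. In [6] sufficient conditions are obtained for the Dirichlet problem for elliptic inclusions. The work [7] gives sufficient conditions and duality theorems for parabolic inclusions. In [9] the Cauchy problem is considered, with limiting conditions on the adjoint variables and their derivatives.

Our starting point is the paper of Mahmudov [10]. Its Theorem 5.1 asserts that a feasible solution $\tilde u$ of a convex problem is optimal whenever the Euler–Lagrange inclusion has a classical solution $p$ with zero lateral and terminal values. The proof applies Green's formula to $p$ and $u-\tilde u$, where $u$ is any feasible solution. It therefore uses their normal derivatives, whereas the definition of a classical solution, read in the usual way, provides only continuity on the lateral surface. It is also remarked in [10, Section 2] that the method does not depend on the notion of solution. We determine how far the boundary regularity used in the proof can be lowered.

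The difficulty is that the Wronskian of two functions can have a nonzero limit at a point where both vanish. This is familiar from Weyl's theory of singular differential equations [13]. Singular dual fields also underlie the examples of Lavrentiev gaps in [14] and [1], from which we borrow the idea of making a linear cost by cutting off such a field. Hölder thresholds for the vanishing of a flux are known from work on Onsager's conjecture [2]. The examples in [1, 13, 14] rely on variable coefficients. Here the flux is produced by one fixed convex cone, and the critical exponents belong to the positive side. We know of no earlier counterexample or threshold for the sufficiency theorems above.

The results are arranged as follows.

In *Section 2* we state the problem and recall three facts about the heat operator.

In *Section 3* we construct nonoptimal solutions satisfying all the conditions of [10, Theorem 5.1]. In the main example $F$ is autonomous, and $\tilde u$ and $p$ have moduli of continuity $s^a\ln(1/s)$ and $s^{1-a}\ln(1/s)$, for any given $a\in(0,1)$. In a second, nonautonomous example, $\tilde u=0$ and $p$ has any given Hölder exponent below one.

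In *Section 4* we show that a Lipschitz adjoint function always certifies optimality. For autonomous $F$ we obtain a criterion involving only the boundary behaviour of $\tilde u$ and $p$. The competing solution is eliminated by doubling the variables, a device due to Kruzhkov [5].

In *Section 5* we prove sufficiency for autonomous $F$ when the Hölder exponents satisfy $\mu+\nu\ge1$. On the line $\mu+\nu=1$, scaling shows only that the flux is bounded. It vanishes because, at almost every boundary point, the blow-up limits of $\tilde u$ and $p$ take values in orthogonal subspaces.

*Section 6* deals with autonomous mappings that are scalar or polyhedral. For these no Hölder condition is needed, provided the lateral data lie in the relative interior of one face of the closed domain of $F$.

## 2. NECESSARY FACTS AND PROBLEM STATEMENTS

Let $D=(0,L)\times(0,S)$, $Q=D\times(0,T)$ and $\Gamma=\partial D\times[0,T]$. For $X=(x,y,t)$ put
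$$d(X)=\min\{x,L-x,y,S-y\},\qquad \|X\|=|x|+|y|+|t|^{1/2}.$$
The operators $\nabla$, $\operatorname{div}$ and $\Delta$ act in $(x,y)$, and
$$\mathcal L=\partial_t-\Delta,\qquad \mathcal L^*=-\partial_t-\Delta .$$
A function is *classical* if it belongs to $C^{2,1}(Q)\cap C(\bar Q)$. For $0<\mu\le1$ we write $w\in\mathrm{Lip}(\mu)$ if $|w(X)-w(X')|\le C\|X-X'\|^\mu$ on $\bar Q$. The cylinder $\mathcal C_r(X)$ is the product of the disc of radius $r$ about $(x,y)$ and the interval $(t-r^2,t+r^2)$. Mean values are denoted by $\operatorname{avg}$.

We consider the following problem over classical functions $u:\bar Q\to\mathbb R^n$, labelled (PC) as in [10]:
$$\text{minimize}\quad J[u]=\int_Q g(u(X),X)\,dX,\tag{1}$$
$$\mathcal Lu(X)\in F(u(X),X),\quad X\in Q,\tag{2}$$
$$u(\cdot,\cdot,0)=\alpha,\qquad u=b\ \text{ on }\Gamma .\tag{3}$$
Throughout, $\alpha$ and $b$ are continuous, $g$ is continuous on $\mathbb R^n\times\bar Q$ and convex in $u$, and each $F(\cdot,X):\mathbb R^n\rightrightarrows\mathbb R^n$ has convex graph. As in [10], the values of $F$ may be empty or unbounded. We call $F$ *autonomous* if it does not depend on $X$; the integrand $g$ may still depend on $X$.

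The LAM $F^*(v^*;(\tilde u,\tilde v),X)$ is the set of all $u^*$ such that $\langle v^*,v-\tilde v\rangle\le\langle u^*,u-\tilde u\rangle$ for every $(u,v)\in\operatorname{gph}F(\cdot,X)$. We write $p$ for the adjoint function.

**DEFINITION 2.1** *A feasible $\tilde u$ and a classical $p$ form an extremal pair if they satisfy the conditions of* [10, Theorem 5.1]:

(i) $\mathcal L^*p\in F^*(p;(\tilde u,\mathcal L\tilde u),X)-\partial g(\tilde u,X)$ *in* $Q$;

(ii) $p=0$ *on* $\Gamma$ *and for* $t=T$;

(iii) $\mathcal L\tilde u$ *maximizes* $\langle p,\cdot\rangle$ *over* $F(\tilde u,X)$ *in* $Q$.

Condition (i) means that for each $X\in Q$ there is $\gamma(X)\in\partial g(\tilde u(X),X)$ with
$$\langle p,v-\mathcal L\tilde u\rangle\le\langle\mathcal L^*p+\gamma,u-\tilde u\rangle\quad\text{for all }(u,v)\in\operatorname{gph}F(\cdot,X).\tag{4}$$
Taking $u=\tilde u(X)$ gives (iii). By the subgradient inequality, for the same $(u,v)$,
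$$g(u,X)-g(\tilde u(X),X)\ge\langle p(X),v-\mathcal L\tilde u(X)\rangle-\langle\mathcal L^*p(X),u-\tilde u(X)\rangle .\tag{5}$$
With the notation $\langle p,\nabla w\rangle=(\langle p,w_x\rangle,\langle p,w_y\rangle)$, we have
$$\begin{aligned}\langle p,\mathcal Lw\rangle-\langle\mathcal L^*p,w\rangle&=-\mathcal L^*\langle p,w\rangle-2\operatorname{div}\langle p,\nabla w\rangle\\&=\mathcal L\langle p,w\rangle+2\operatorname{div}\langle\nabla p,w\rangle .\end{aligned}\tag{6}$$

The following facts about scalar functions are standard.

**LEMMA 2.1** *The following statements hold for $\mathcal L$ and, by time reversal, for $\mathcal L^*$.*

(a) *If $f$ is classical, $f=0$ on $\Gamma$, and $\mathcal Lf\le C$ on $Q\cap\{d<d_0\}$, then $f\le C_\tau d$ for $\tau\le t\le T-\tau$ and every $\tau>0$.*

(b) *If $f\in C^{2,1}(\mathcal C_{2r})$ has oscillation at most $m$ and $\mathcal Lf\le c$, where $c\ge0$, then*
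$$\big(\operatorname{avg}_{\mathcal C_r}|\nabla f|^2\big)^{1/2}+r\operatorname{avg}_{\mathcal C_r}|\mathcal Lf|\le C(m/r+cr).$$

(c) *Let $\mathbb H=\{X\in\mathbb R^3:x>0\}$ and $0<\theta<1$. If $0\le f\le Cx^\theta$ a.e. and $\mathcal Lf\le0$ in distributions on $\mathbb H$, then $f=0$ a.e.*

*Proof.* (a) The function $tf$ vanishes at $t=0$, and $\mathcal L(tf)$ is bounded above for $x<d_0$. The maximum principle gives $tf\le C_1x(2d_0-x)$ there, if $C_1$ is large. The other faces are treated in the same way.

(b) We may assume $0\le f\le m$. Integrate the inequalities $2|\nabla f|^2\le2cm-\mathcal L(f^2)$ and $|\mathcal Lf|\le2c-\mathcal Lf$ against a cutoff function.

(c) Let $f_\eta$ be a mollification of $f$ at scale $\eta$. On the slab $2\eta\le x\le R$, the function
$$w=f_\eta-C(4\eta)^\theta-C(2R)^\theta x/R$$
is a bounded subsolution and is nonpositive on both walls. The function $\Psi=e^{-t/(2R^2)}\cos(x/R)\cosh(y/(\sqrt2R))$ is positive and caloric in the slab. It tends to infinity as $|y|+|t|\to\infty$ with $t$ bounded above. Hence $w\le\delta\Psi$ for every $\delta>0$. Let $\delta\to0$, then $R\to\infty$, then $\eta\to0$. □

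## 3. NONOPTIMAL SOLUTIONS SATISFYING THE EULER–LAGRANGE INCLUSION

Both examples are built from functions of $x$ alone, which we first localize. Put
$$\varphi=\sin(\pi x/L)\sin(\pi y/S),\qquad \rho=x^2+(y-S/2)^2,$$
and let $\lambda>0$ be given by $-\Delta\varphi=\lambda\varphi$. With $\theta_1=\pi x/L$ and $\theta_2=\pi(y-S/2)/S$,
$$\nabla\varphi\cdot\nabla\rho=2\varphi\,(\theta_1\cot\theta_1-\theta_2\tan\theta_2).$$
We can therefore fix $r>0$ and $c_0>0$, with $3r<\min\{1,L/2,S/4\}$, such that $\nabla\varphi\cdot\nabla\rho\ge0$ and $\varphi\ge c_0x$ on $D\cap\{\rho\le9r^2\}$. Let
$$\Omega=\{X\in\bar Q:\rho<r^2,\ T/2<t<T\}.$$

**LEMMA 3.1** *There are smooth functions $\chi,\psi:\bar Q\to[0,1]$ such that:*

(a) $\chi=1$ *and* $\psi=0$ *on* $\Omega$;

(b) $\chi=0$ *for $t=0$ and for $\rho\ge9r^2$, while $\psi=0$ on $\Gamma$ and $\psi=\varphi$ for* $t=0$;

(c) $\mathcal L\psi\le C\psi$ *and* $|\mathcal L\chi|+|\chi_x|/x\le C\sqrt\chi$ *in* $Q$;

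(d) $\psi\ge c_0x$ *wherever* $|\mathcal L\chi|+|\chi_x|\ne0$.

*Proof.* All the auxiliary functions below are smooth with values in $[0,1]$. Let $h(\rho)$ be nondecreasing, zero exactly for $\rho\le r^2$, equal to one for $\rho\ge4r^2$, and convex near $r^2$. Then $-h''\le Ch$. Let $B(t)$ be nonincreasing, equal to one for $t\le T/3$ and to zero for $t\ge T/2$. For $\psi=\varphi\,(B+(1-B)h)$ we get
$$\mathcal L\psi=B'(1-h)\varphi+\lambda\psi-(1-B)\big(2h'\nabla\varphi\cdot\nabla\rho+4h'\varphi+4\rho h''\varphi\big)\le C\psi .$$

Let $\chi=(\chi_1(\rho)\chi_2(t))^4$. Here $\chi_1=1$ for $\rho\le4r^2$, $\chi_1=0$ for $\rho\ge9r^2$, $\chi_2(0)=0$, and $\chi_2=1$ for $t\ge T/3$. The fourth power and the equality $\rho_x=2x$ give the second bound in (c). If a derivative of $\chi$ is nonzero at a point, then $\rho\le9r^2$ and either $t\le T/3$ or $\rho\ge4r^2$. So $\psi=\varphi\ge c_0x$ there. Properties (a) and (b) are immediate. □

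Let $w_0$ and $p_0$ be continuous on $[0,L]$, smooth for $x>0$ and zero at $x=0$, with $xw_0'$ bounded. Then $\chi w_0$ has zero initial and lateral values, and
$$\mathcal L(\chi w_0)=-\chi w_0''+R,\qquad |R|\le C\sqrt\chi,\qquad \psi\ge c_0x\ \text{ where }R\ne0,\tag{7}$$
with $R=(\mathcal L\chi)w_0-2\chi_xw_0'$.

Given $\xi_0>0$, choose a smooth function $\zeta=\zeta_1(x)\zeta_2(y,t)\ge0$ on $\bar Q$, supported in $\Omega\cap\{x<\xi_0\}$, with $\zeta_1=1$ near $0$ and $\iint\zeta_2\,dy\,dt=1$. Define
$$p=\zeta p_0,\qquad \gamma=(\zeta_t+\Delta\zeta)p_0+2\zeta_xp_0',\qquad g(u,X)=\langle\gamma(X),u\rangle .\tag{8}$$
Then $\gamma$ is continuous on $\bar Q$, the function $p$ satisfies (ii), and
$$\mathcal L^*p+\gamma=-\zeta p_0''.\tag{9}$$
Suppose that the Wronskian $W=\langle p_0',w_0\rangle-\langle p_0,w_0'\rangle$ is constant. If $w=w_0$ on $\Omega$, then integration in $(y,t)$ followed by integration by parts in $x$ gives
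$$J[w]=\int_0^L\big(\zeta_1''\langle p_0,w_0\rangle+2\zeta_1'\langle p_0',w_0\rangle\big)dx=\int_0^L\zeta_1'W\,dx=-W.\tag{10}$$

**THEOREM 3.1** *Let $0<a<1$. There is a problem (PC) with $n=2$, $b=0$, $\alpha=(0,\varphi)$, an integrand linear in $u$, and an autonomous $F$ whose graph is a closed convex cone, which has an extremal pair $(\tilde u,p)$ with $\tilde u$ not optimal. The functions $\tilde u$ and $p$ are $C^\infty$ in $Q$. On $\bar Q$ they have moduli of continuity $O(s^a\ln(1/s))$ and $O(s^{1-a}\ln(1/s))$, respectively, as $s\to0$.*

*Proof.* Put $k=a(1-a)$, $q=(2a-1)/k$ and
$$w_0(x)=x^a(\ln x,\,1),\qquad p_0(x)=x^{1-a}(1,\,q-\ln x).$$
Differentiation gives
$$-w_0''=kx^{a-2}(\ln x-q,\,1),\qquad -p_0''=kx^{-1-a}(1,\,-\ln x).$$
From $\langle p_0(\xi),w_0(x)\rangle=\xi^{1-a}x^a(q+\ln(x/\xi))$ we obtain
$$W=(1-2a)q-2=2-1/k.$$

For $\xi>0$ write $\ell=\ln(1/\xi)$ and introduce the linear functional
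$$\begin{aligned}\Lambda_\xi(u,v)&=\xi^{a-1}\big(\langle-p_0''(\xi),u\rangle-\langle p_0(\xi),v\rangle\big)\\&=k\xi^{-2}(u_1+\ell u_2)-v_1-(q+\ell)v_2 .\end{aligned}$$
For a small $\xi_0$, to be fixed below, define
$$F(u)=\{v\in\mathbb R^2:\Lambda_\xi(u,v)\ge0\ \text{ for all }0<\xi\le\xi_0\}.$$
The graph of $F$ is a closed convex cone. The construction rests on the identity
$$G(\xi,x):=\Lambda_\xi\big(w_0(x),-w_0''(x)\big)=kx^a(\xi^{-2}-x^{-2})\ln(x/\xi).\tag{11}$$
Thus $G\ge0$ and $G(x,x)=0$. Let $e_2=(0,1)$ and
$$\hat u=\psi e_2,\qquad \tilde u=\psi e_2+\chi w_0 .$$
Both functions have the required initial and lateral values.

We check feasibility. Take $\xi_0$ so small that $\ell\ge\max\{1,|q|\}$ for $\xi\le\xi_0$. Then $0\le q+\ell\le2\ell$. By Lemma 3.1(c), after decreasing $\xi_0$,
$$\Lambda_\xi(\hat u,\mathcal L\hat u)\ge(k\xi^{-2}-2C)\ell\psi\ge\tfrac k2\xi^{-2}\ell\psi .$$
So $\hat u$ is feasible. By (7) and (11),
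$$\Lambda_\xi(\tilde u,\mathcal L\tilde u)\ge\chi G(\xi,x)+\tfrac k2\xi^{-2}\ell\psi-3\ell|R|.\tag{12}$$
This is nonnegative where $R=0$.

Where $R\neq0$ we have $x<1$ and $\psi\ge c_0x$. There the first two terms in (12) add up to at least $c_1\sqrt{\chi\ell}/\xi$, with $c_1>0$ independent of $X$, $\xi$ and $\xi_0$. Indeed, if $x\ge\xi/2$, the second term alone is at least $kc_0\ell/(4\xi)$, and $\chi\le1\le\ell$. If $x<\xi/2$, then
$$G\ge\tfrac34k(\ln2)\,x^{a-2}\ge\tfrac34k(\ln 2)/x,$$
and the bound follows from the inequality of arithmetic and geometric means. On the other hand, $3\ell|R|\le C\ell\sqrt\chi$. Since $\xi\sqrt\ell\to0$ as $\xi\to0$, the right side of (12) is nonnegative once $\xi_0$ is small. Fix such a $\xi_0$. Then $\tilde u$ is feasible.

Now define $p$ and $g$ by (8). In view of (9), condition (4) at $X=(x,y,t)$ reads
$$\zeta(X)\,x^{1-a}\big[\Lambda_x(u,v)-\Lambda_x(\tilde u(X),\mathcal L\tilde u(X))\big]\ge0\quad\text{for all }(u,v)\in\operatorname{gph}F .$$
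Where $\zeta>0$ we have $x<\xi_0$ and $\Lambda_x(\tilde u,\mathcal L\tilde u)=G(x,x)=0$. Hence (4) holds, and $(\tilde u,p)$ is an extremal pair.

Finally, $\hat u=0$ and $\tilde u=w_0$ on $\Omega$. By (10),
$$J[\hat u]=0,\qquad J[\tilde u]=\frac1{a(1-a)}-2\ge2 .$$
The stated regularity is clear from the formulas. □

**REMARK 3.1** The segment joining $\tilde u$ to $\hat u$ is feasible, so $\tilde u$ is not even a local minimizer in $C(\bar Q)$. A pointwise interior condition like that of [10, Definition 2.1] does not exclude the example either. For small $\xi_0$, the uniformly bounded functionals $\xi^2\Lambda_\xi/\ell$ are at least $k\varphi/2$ at $(\varphi e_2,\lambda\varphi e_2)$. Hence $u=\varphi e_2$ is feasible and satisfies $(u,\mathcal Lu)\in\operatorname{int}\operatorname{gph}F$ throughout $Q$.

When $F$ depends on $X$, smoothness of $\tilde u$ does not help.

**THEOREM 3.2** *For every $\nu\in(0,1)$ there is a problem (PC) with $n=1$, zero data and an integrand linear in $u$, which has an extremal pair with $\tilde u=0$ and $p\in\mathrm{Lip}(\nu)$, although $\tilde u$ is not optimal. The graph of $F(\cdot,X)$ is given by two linear inequalities with coefficients in $C^\infty(\bar Q)$.*

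*Proof.* We may assume $\nu>1/2$. Put $k=\nu(1-\nu)$, $p_0=x^\nu$ and $w_0=x^{1-\nu}$. Both functions solve $-x^2f''=kf$, and $W=2\nu-1$. Let
$$F(u,X)=\{v:|x^2v-ku|\le C_1\psi(X)\}.$$
The zero function is feasible. By (7), so is $\chi w_0$ when $C_1$ is large. Define $p$ and $g$ by (8), with any $\xi_0$. Where $\zeta>0$, the graph of $F(\cdot,X)$ is the line $v=ku/x^2$. By (9), condition (4) therefore holds with equality for $\tilde u=0$. But (10) gives $J[\chi w_0]=1-2\nu<0=J[0]$. □

## 4. BOUNDARY CRITERIA OF OPTIMALITY FOR PARABOLIC DFIS

We begin with the argument of [10], with a cutoff in place of the boundary integrals.

**THEOREM 4.1** *If $(\tilde u,p)$ is an extremal pair and $\nabla p$ is bounded in $Q$, then $\tilde u$ is optimal.*

*Proof.* Let $u$ be feasible and $z=u-\tilde u$. Take $\omega\in C_c^\infty(D)$ with $0\le\omega\le1$, $\omega=1$ for $d\ge\varepsilon$, and $\varepsilon|\nabla\omega|+\varepsilon^2|\Delta\omega|\le C$. The product $\langle p,z\rangle$ vanishes at $t=0$ and at $t=T$. So (5) and (6) give
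$$\int_Q\omega\,[g(u,X)-g(\tilde u,X)]\ge-\int_Q\big(\langle p,z\rangle\Delta\omega+2\nabla\omega\cdot\langle\nabla p,z\rangle\big).$$
Since $|p|\le Cd$, the right side is $O(\sup_{d\le\varepsilon}|z|)$. Let $\varepsilon\to0$. □

From now on $F$ is autonomous and $(\tilde u,p)$ is an extremal pair. Replacing $\operatorname{gph}F$ by its closure preserves (4) and can only enlarge the feasible set. We may thus assume that the graph is closed. Put
$$K=\{\kappa:\operatorname{gph}F+(0,\kappa)\subset\operatorname{gph}F\},\qquad K^\circ=\{e:\langle e,\kappa\rangle\le0\ \text{ for all }\kappa\in K\}.$$
By [12, Theorems 8.1 and 8.2], $K$ is a closed convex cone. It contains every limit of $v_i/|v_i|$, where $v_i\in F(u_i)$, the $u_i$ are bounded and $|v_i|\to\infty$. Let $\Pi$ be the orthogonal projection onto $V=\operatorname{span}K^\circ$.

**LEMMA 4.1** *The function $p$ takes values in $K^\circ$. For each $e\in\operatorname{ri}K^\circ$, the function $\langle e,\mathcal L\tilde u\rangle$ is bounded above in $Q$. If $\tilde u$ has oscillation $m$ on $\mathcal C_{2r}\subset Q$, then*
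$$\big(\operatorname{avg}_{\mathcal C_r}|\nabla\Pi\tilde u|^2\big)^{1/2}+r\operatorname{avg}_{\mathcal C_r}|\mathcal L\Pi\tilde u|\le C(m/r+r).\tag{13}$$

*Proof.* The first assertion is (4) with $(u,v)=(\tilde u,\mathcal L\tilde u+\kappa)$, $\kappa\in K$.

Suppose that $v_i\in F(u_i)$, the $u_i$ are bounded, and $\langle e,v_i\rangle\to\infty$. Since $V^\perp\subset K^{\circ\circ}=K$, we may replace $v_i$ by $\Pi v_i$. A cluster point $\kappa$ of $v_i/|v_i|$ is then a unit vector in $K\cap V$ with $\langle e,\kappa\rangle\ge0$. But $e+s\kappa\in K^\circ$ for small $s>0$, which gives $\langle e,\kappa\rangle\le-s$. This contradiction proves the second assertion.

The set $\operatorname{ri}K^\circ$ contains a basis of $V$. Applying Lemma 2.1(b) to $\langle e,\tilde u\rangle$ for each $e$ in this basis gives (13). □

Introduce the quantities
$$j=\langle p,\nabla\tilde u\rangle=\langle p,\nabla\Pi\tilde u\rangle,\qquad \Theta(X)=\frac1{d(X)}\max_{X'}\big|\langle p(X),\tilde u(X')-\tilde u(X)\rangle\big|,$$
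where $X'=(x',y',t)$ ranges over $|x'-x|\le d(X)$, $|y'-y|\le d(X)$. Put also
$$\mathcal A(X)=\operatorname{avg}_{\mathcal C_{d(X)/4}(X)}(\Theta+|j|),\qquad Q_\tau(r)=\{X\in Q:d<r,\ \tau<t<T-\tau\}.$$
For fixed $\tau>0$ and small $r$, the function $\mathcal A$ is defined on $Q_\tau(r)$.

**PROPOSITION 4.1** *Suppose that for each $\tau>0$ the function $\mathcal A$ is bounded on some $Q_\tau(r)$. Suppose also that $\mathcal A\to0$ along the inner normal at almost every point of $\Gamma$. Then $\tilde u$ is optimal.*

*Proof.* Fix $\tau\in(0,T/2)$. If $X\in\mathcal C_{d(Y)/8}(Y)$, then $\frac78d(Y)\le d(X)\le\frac98d(Y)$ and $Y\in\mathcal C_{d(X)/4}(X)$. By Fubini's theorem and dominated convergence,
$$\int_{Q_\tau(r)}(\Theta+|j|)\le C\int_{Q_{\tau/2}(2r)}\mathcal A=o(r)\qquad(r\to0).\tag{14}$$

Let $u$ be any feasible solution. For $X=(x,y,t)$ and $X'=(x',y',t)$ set
$$\Phi=\langle p(X),u(X')-\tilde u(X)\rangle .$$
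Because $F$ is autonomous, we may use (5) at $X$ with the pair $(u(X'),\mathcal Lu(X'))$. Together with (6), this gives
$$g(u(X'),X)-g(\tilde u(X),X)\ge(\partial_t+\Delta-\Delta')\Phi+2\operatorname{div}j(X),\tag{15}$$
where $\Delta'$ acts in $(x',y')$.

For an interval $I=(a_-,a_+)$ and $0<\varepsilon<|I|/2$, let $k_I(x,x')$ be $1/(2\varepsilon)$ times the indicator function of the rectangle
$$|x-x'|<\varepsilon,\qquad 2a_-+\varepsilon<x+x'<2a_+-\varepsilon .$$
This rectangle lies in $I\times I$, and for $x\in I$,
$$\omega_I(x):=\int k_I(x,x')\,dx'=\min\{1,\operatorname{dist}(x,\partial I)/\varepsilon\}.$$
In the variables $x+x'$ and $x-x'$, the wave operator is four times the mixed derivative. Hence, suppressing the other variables,
$$\begin{aligned}\varepsilon\iint k_I(\Phi_{xx}-\Phi_{x'x'})\,dx\,dx'={}&\Phi(a_-,a_-+\varepsilon)+\Phi(a_+,a_+-\varepsilon)\\&-\Phi(a_-+\varepsilon,a_-)-\Phi(a_+-\varepsilon,a_+).\end{aligned}\tag{16}$$

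Take $I=(\eta,L-\eta)$ and $I'=(\eta,S-\eta)$ with small $\eta>0$. Multiply (15) by $k_I(x,x')k_{I'}(y,y')$ and integrate over the four space variables and over $\tau<t<T-\tau$. Apply (16) in each direction. The last term of (15) gives $-2\int\nabla(\omega_I\omega_{I'})\cdot j$. Now let $\eta\to0$.

The first two terms on the right of (16) disappear, since $p=0$ on $\Gamma$. In the other two, $X'\in\Gamma$, so $u(X')=\tilde u(X')$. For $\varepsilon\le y\le S-\varepsilon$ these terms satisfy $|\Phi|\le\varepsilon\Theta(X)$. The remaining values of $y$ have measure $2\varepsilon$ and contribute $O(\sup_{d\le\varepsilon}|p|)$ after division by $\varepsilon$. The $y$-direction is the same.

Consequently, the terms of (15) with space derivatives contribute, in absolute value, at most
$$\int_\tau^{T-\tau}\!\!\int_{\{d=\varepsilon\}}\Theta\,ds\,dt+\frac3\varepsilon\int_{Q_\tau(\varepsilon)}|j|+C\sup_{d\le\varepsilon}|p| .$$
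By (14), this tends to zero along some sequence $\varepsilon\to0$. The remaining terms converge by uniform continuity, and we obtain
$$\int_\tau^{T-\tau}\!\!\int_D[g(u,X)-g(\tilde u,X)]\ge\Big[\int_D\langle p,u-\tilde u\rangle\,dx\,dy\Big]_{t=\tau}^{t=T-\tau}.$$
As $\tau\to0$, the right side tends to zero by (3) and (ii). Thus $J[u]\ge J[\tilde u]$. □

## 5. SUFFICIENT CONDITIONS OF OPTIMALITY IN HÖLDER CLASSES

**THEOREM 5.1** *Let $F$ be autonomous and let $(\tilde u,p)$ be an extremal pair. Suppose that $\tilde u\in\mathrm{Lip}(\mu)$ and $|p|\le Cd^\nu$, where $\mu,\nu\in(0,1]$ and $\mu+\nu\ge1$. Then $\tilde u$ is optimal among all classical feasible solutions of (PC).*

*Proof.* Lowering the exponents, we may assume that $\mu+\nu=1$ and $0<\mu<1$. Then $\Theta$ is bounded. By (13), for $X\in Q_\tau(r)$ and small $r$,
$$\operatorname{avg}_{\mathcal C_{d(X)/4}(X)}|j|^2\le Cd^{2\nu}(d^{\mu-1}+d)^2\le C.\tag{17}$$
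So $\mathcal A$ is bounded there. By Proposition 4.1, it remains to show that $\mathcal A\to0$ along almost every inner normal. It suffices to treat the open face $\Gamma_0=\{0\}\times(0,S)\times(0,T)$.

*Step 1. Choice of the boundary point.* Let $M=\operatorname{cl}\operatorname{dom}F$, so that $\tilde u(\bar Q)\subset M$. For $Z\in\Gamma_0$ put
$$N(Z)=\{e:\langle e,u-\tilde u(Z)\rangle\ge0\ \text{ for all }u\in M\}.$$
We claim that for almost every $Z$ and every $e\in N(Z)$,
$$\langle e,\tilde u(Z')-\tilde u(Z)\rangle=o(\|Z'-Z\|^\mu)\qquad(Z'\to Z,\ Z'\in\Gamma_0).\tag{18}$$

For each closed ball $\mathcal B\subset\mathbb R^n$ with rational centre and radius, the set $\Sigma_{\mathcal B}=\{Z:N(Z)\cap\mathcal B\ne\varnothing\}$ is closed in $\Gamma_0$. Lebesgue measure on the $(y,t)$-plane is doubling for the metric $\|Z-Z'\|$, so the density theorem holds for this metric [3, Chapter 1]. Hence almost every $Z$ is a density point of every $\Sigma_{\mathcal B}$ that contains it. Fix such a $Z$.

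Given $e\in N(Z)$ and $\delta>0$, choose $\mathcal B\ni e$ of diameter at most $\delta$. By density, for $Z'$ near $Z$ there is $Z''\in\Sigma_{\mathcal B}$ with $\|Z''-Z'\|=o(\|Z'-Z\|)$. Taking $e''\in N(Z'')\cap\mathcal B$, we get
$$0\le\langle e,\tilde u(Z'')-\tilde u(Z)\rangle\le\langle e-e'',\tilde u(Z'')-\tilde u(Z)\rangle\le C\delta\|Z''-Z\|^\mu .$$
Also $|\tilde u(Z'')-\tilde u(Z')|=o(\|Z'-Z\|^\mu)$. Since $\delta$ is arbitrary, (18) follows.

Put $P=K^\circ\cap N(Z)$ and let $r_i\downarrow0$. It is enough to prove that $\mathcal A(Z+(r_i,0,0))\to0$ along a subsequence. For $X\in\bar{\mathbb H}$ set $X_i=Z+(r_ix,r_iy,r_i^2t)$ and
$$u_i(X)=r_i^{-\mu}\big(\tilde u(X_i)-\tilde u(Z)\big),\qquad p_i(X)=r_i^{-\nu}p(X_i).$$
These functions are defined on any compact subset of $\bar{\mathbb H}$ for large $i$, and $|p_i|\le Cx^\nu$. Since $\mu+\nu=1$, we have $j_i:=\langle p_i,\nabla\Pi u_i\rangle=j(X_i)$. By (17), the $j_i$ are bounded in $L^2_{\rm loc}(\mathbb H)$.

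*Step 2. The limit of $u_i$ is orthogonal to $P$.* Along a subsequence, $u_i\to U$ locally uniformly on $\bar{\mathbb H}$, and $U$ is globally $\mu$-Hölder for $\|\cdot\|$. By (13), the functions $\mathcal L\Pi u_i$ are bounded in $L^1_{\rm loc}(\mathbb H)$. Apply the identity
$$2|\nabla w|^2=2\langle w,\mathcal Lw\rangle-\mathcal L|w|^2$$
to $w=\Pi(u_i-u_l)$ and integrate against a cutoff function. This shows that the gradients form a Cauchy sequence, so
$$\nabla\Pi u_i\to\nabla\Pi U\quad\text{in }L^2_{\rm loc}(\mathbb H).\tag{19}$$

For $e\in\operatorname{ri}K^\circ$, Lemma 4.1 gives $\mathcal L\langle e,u_i\rangle\le C_er_i^{2-\mu}$. Hence $\mathcal L\langle e,U\rangle\le0$ in distributions. By continuity in $e$, this holds for all $e\in K^\circ$.

Let $e\in P$. Then $\langle e,U\rangle\ge0$ by the definition of $N(Z)$, and $\langle e,U\rangle=0$ on $\{x=0\}$ by (18). Therefore $0\le\langle e,U\rangle\le Cx^\mu$, and Lemma 2.1(c) yields
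$$\langle e,U\rangle=\langle e,\Pi U\rangle\equiv0\qquad(e\in P).\tag{20}$$

*Step 3. The values of $p_i$ approach $P$.* Fix $(u^0,v^0)\in\operatorname{gph}F$. By (5), and by (6) with $w=u^0-\tilde u$,
$$\mathcal L^*\langle p,u^0-\tilde u\rangle\ge2\operatorname{div}j-C .$$
Hence $f_i(X)=\langle p_i(X),u^0-\tilde u(X_i)\rangle$ satisfies
$$|f_i|\le Cx^\nu,\qquad \mathcal L^*f_i\ge2r_i^\mu\operatorname{div}j_i-Cr_i^{2-\nu}.$$

Choose a convex function $\beta\in C^2(\mathbb R)$ that is zero on $[0,\infty)$ and positive on $(-\infty,0)$, with $-1\le\beta'\le0$ and $\beta''$ bounded. With $\beta'$ and $\beta''$ evaluated at $f_i$, we have
$$\begin{aligned}\mathcal L^*\beta(f_i)&=\beta'\mathcal L^*f_i-\beta''|\nabla f_i|^2\\&\le2r_i^\mu\operatorname{div}(\beta'j_i)-\beta''\big(2r_i^\mu j_i\cdot\nabla f_i+|\nabla f_i|^2\big)+Cr_i^{2-\nu}\\&\le2r_i^\mu\operatorname{div}(\beta'j_i)+r_i^{2\mu}\beta''|j_i|^2+Cr_i^{2-\nu}.\end{aligned}$$
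The last line tends to zero in distributions. Thus every local weak-* limit of $\beta(f_i)$ is a subsolution for $\mathcal L^*$ lying between $0$ and $Cx^\nu$. By Lemma 2.1(c), it is zero. As $\beta\ge0$, it follows that $\beta(f_i)\to0$ in $L^1_{\rm loc}(\mathbb H)$.

Let $u^0$ run through a countable dense subset of $\operatorname{dom}F$, and pass to a diagonal subsequence. For almost every $X$ and all these $u^0$,
$$\liminf_{i}\,\langle p_i(X),u^0-\tilde u(Z)\rangle\ge0 .$$
The sequence $p_i(X)$ is bounded and lies in $K^\circ$, so all its cluster points belong to $P$. Therefore
$$\operatorname{dist}(p_i,P)\to0\quad\text{a.e. and in }L^2_{\rm loc}(\mathbb H).\tag{21}$$

*Step 4. Conclusion.* By (20),
$$|j_i|\le|p_i|\,|\nabla\Pi(u_i-U)|+\operatorname{dist}(p_i,P)\,|\nabla\Pi U| .$$
This tends to zero in $L^1_{\rm loc}(\mathbb H)$ by (19) and (21). On compact subsets of $\mathbb H$ and for large $i$,
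$$\Theta(X_i)=\frac1x\max_{|x'-x|,\,|y'-y|\le x}\big|\langle p_i(X),u_i(x',y',t)-u_i(X)\rangle\big| .$$
This is bounded, and it tends to zero a.e. by (20), (21) and the locally uniform convergence of $u_i$. Averaging over $\mathcal C_{1/4}((1,0,0))$ gives $\mathcal A(Z+(r_i,0,0))\to0$. □

**COROLLARY 5.1** *Let $\mu,\nu\in(0,1]$. Consider the assertion that $\tilde u$ is optimal for every extremal pair with $\tilde u\in\mathrm{Lip}(\mu)$ and $p\in\mathrm{Lip}(\nu)$.*

(1) *It holds for all problems (PC) if and only if $\nu=1$.*

(2) *It holds for all problems (PC) with autonomous $F$ if and only if $\mu+\nu\ge1$.*

*Proof.* Part (1) follows from Theorems 4.1 and 3.2. Part (2) follows from Theorem 5.1 and, when $\mu+\nu<1$, from Theorem 3.1 with $\mu<a<1-\nu$. □

## 6. PROBLEMS WITH SCALAR OR POLYHEDRAL SET-VALUED MAPPING

The example of Theorem 3.1 has zero lateral data, two components and infinitely many linear constraints. For such data, neither of the last two features can be removed.

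**THEOREM 6.1** *Let $F$ be autonomous, and let either $n=1$ or $\operatorname{gph}F$ be polyhedral. Suppose that $b(\Gamma)$ lies in the relative interior of one face of $M=\operatorname{cl}\operatorname{dom}F$. This holds, in particular, if $b$ is constant or $M=\mathbb R^n$. Then $\tilde u$ is optimal for every extremal pair $(\tilde u,p)$.*

*Proof.* In both cases $M$ and $K^\circ$ are polyhedral. We use the fact that a vector in a finitely generated cone is a nonnegative combination of the generators, with coefficients bounded by a constant times its norm.

First, $\langle e,\mathcal L\tilde u\rangle$ is bounded above for every $e\in K^\circ$. For $n=1$ this follows from Lemma 4.1, because every nonzero element of $K^\circ$ lies in $\operatorname{ri}K^\circ$. If $F(u)=\{v:Au-Bv\le c\}$, then $K^\circ$ is generated by the rows of $-B$, and $-B\mathcal L\tilde u\le c-A\tilde u$. Since $p$ is bounded and takes values in $K^\circ$, we also get
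$$\langle p,\mathcal L\tilde u\rangle\le C\quad\text{in }Q.\tag{22}$$

Write $M=\{u:\langle a_i,u\rangle\ge c_i\text{ for all }i\}$, with finitely many inequalities. By hypothesis, the set $I$ of indices active at $b(Z)$ is the same for all $Z\in\Gamma$. Let $N$ be the cone generated by the $a_i$, $i\in I$. Let $\{w_m\}$ be a finite set of nonzero generators of the cone $\{w:\langle a_i,w\rangle\ge0,\ i\in I\}$. Then
$$N=\{e:\langle e,w_m\rangle\ge0\ \text{ for all }m\}.$$

For suitably small $s,d_0>0$, the points $\tilde u(X)+sw_m$ with $d(X)<d_0$ lie in a compact subset of $M$. When $n=1$, they lie in a compact subset of $\operatorname{int}M$. In either case they lie in a polytope contained in $\operatorname{dom}F$. By convexity, $F$ has a bounded selection on this polytope. Inserting these points and the selection into (5) and using (22), we obtain $\mathcal L^*\langle-p,w_m\rangle\le C$ for $d<d_0$.

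Fix $\tau>0$. The estimates below hold for $\tau\le t\le T-\tau$, with constants depending on $\tau$. By Lemma 2.1(a), $\langle p,w_m\rangle\ge-Cd$. Hoffman's theorem [4] bounds the distance to a nonempty polyhedron by a constant times the largest violation of its defining inequalities. Applied to $P=K^\circ\cap N$, with generators $e_l$, it gives at each point
$$p=\sum_l\lambda_le_l+p^1,\qquad 0\le\lambda_l\le C|p|,\quad p^1\in V,\quad|p^1|\le Cd .\tag{23}$$

The functions $f_l=\langle e_l,\tilde u\rangle-\min_M\langle e_l,\cdot\rangle$ are nonnegative, vanish on $\Gamma$, and satisfy $\mathcal Lf_l\le C$. By Lemma 2.1(a), $f_l\le Cd$. By Lemma 2.1(b), the means of $|\nabla f_l|$ over $\mathcal C_{d(X)/4}(X)$ are bounded near $\Gamma$. From (23), with $X'$ as in the definition of $\Theta$,
$$\Theta(X)\le C|p(X)|+C\max_{X'}|\tilde u(X')-\tilde u(X)|,$$
$$|j|\le C|p|\sum_l|\nabla f_l|+Cd\,|\nabla\Pi\tilde u| .$$
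Now $p\to0$ at $\Gamma$ and $\tilde u$ is uniformly continuous. Together with (13), this shows that $\mathcal A\to0$ as $d\to0$, locally uniformly in $t\in(0,T)$. Proposition 4.1 completes the proof. □

**REMARK 6.1** For the linear problem $F(u)=Au+BU$ of [10, Theorem 5.2], condition (4) gives $\mathcal L^*p=A^*p-\gamma$, which is bounded. By Lemma 2.1(a), the decomposition (23) holds with $p^1=p$, and the end of the last proof applies. Thus, under the assumptions of Section 2, that theorem needs no additional regularity.

## 7. CONCLUSION

For convex parabolic DFIs on a rectangle, the Euler–Lagrange conditions do not by themselves imply optimality among solutions that are merely continuous up to the boundary. In the Hölder scale, the exact additional requirement is $\nu=1$ for general mappings and $\mu+\nu\ge1$ for autonomous ones. The second requirement cannot be weakened by a logarithmic factor in each of the two moduli of continuity. Both requirements concern only the pair $(\tilde u,p)$, so they can be checked without any knowledge of the other feasible solutions.

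Two questions are not settled here. One is whether the condition on the lateral data in Theorem 6.1 can be dropped. The other is whether an autonomous counterexample exists with $\operatorname{dom}F=\mathbb R^n$.
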